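# CONFIDENCE THRESHOLDS FOR THE VALUE OF DATA IN CHANCE-CONSTRAINED BAYESIAN DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a posterior chance constraint, an additional observation can raise the expected optimal cost of a design. We ask how large the confidence level $\beta$ must be to exclude this. In our problems, capacity is bought at a concave cost to cover a load that is affine in the unknown parameter, and costs are averaged over the prior predictive law. For a scalar parameter with a log-concave prior, observed in Gaussian noise or as the rate of exponential inter-arrival times, the optimal value is a supermartingale whenever $\beta\ge 1-e^{-2}\approx0.865$. This can fail at every smaller level. In any dimension, with isotropic Gaussian noise, $\beta\ge1-e^{-1-1/\delta}$ suffices if the negative log-prior has a $\delta$-monotone gradient. For a convex negative log-prior whose Hessian has condition number at most $\kappa$ at each point, one may take $\delta=2\sqrt\kappa/(1+\kappa)$. The exponent is asymptotically sharp as $\delta\to0$, already in dimension two. For mean-field variational Bayes, no dimension-free threshold exists for any $\delta<1$.

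## 1 INTRODUCTION

Consider the Bayesian capacity planning problem

$$\begin{aligned}\underset{x\in\mathscr X,\ y\in\mathbb R}{\text{minimize}}\quad&\int f(x,\xi)\,\pi(d\xi|\mathbf X_n)+\gamma(y)\\ \text{s.t.}\quad&\pi\big(\langle a(x),\xi\rangle+b(x)\le y\,\big|\,\mathbf X_n\big)\ge\beta.\end{aligned}\tag{CP}$$

The design $x$ lies in a subset $\mathscr X$ of a separable Banach space and produces a load that is affine in the parameter $\xi\in\mathbb R^k$. The capacity $y$ has a concave nondecreasing cost $\gamma$. It must cover the load with probability $\beta\in(0,1)$ under the posterior given the data $\mathbf X_n=(X_1,\dots,X_n)$. We denote the optimal value by $V_n$.

Problem (CP) is an instance of the Bayesian optimal design formulation of Jaiswal and Honnappa (2020). They study the large sample limit of the optimal value under a variational Bayes (VB) approximation, and Jaiswal, Honnappa, and Rao (2021) give convergence rates. We ask how the value behaves on the way to its limit: *at which confidence levels does every further observation lower the optimal cost in expectation?* That is, when do we have

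$$\mathbb E[V_{n+1}\mid\mathbf X_n]\le V_n\qquad\text{for all }n\ge0?\tag{1}$$

Expectations refer to the joint law of parameter and data. Under (1), no sampling rule with a bounded number of observations can increase the expected cost of the design.

Without the chance constraint, (1) always holds. With it, the expected value of sample information can be negative, as Blau (1974) observed. The ensuing discussion of "Blau's dilemma" (Charnes and Cooper 1975; Jagannathan 1985; LaValle 1987; Nau 1987) centers on examples and on whether such programs can be recast as utility maximization. Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024) characterize the laws of a posterior quantile that arbitrary experiments can generate. Their results show that an adversarial experiment can raise the expected quantile at any level $\beta$. For one-parameter exponential families, Ekström and Wang (2021) and Bayraktar and Wang (2026) prove that the posterior concentrates along curves on which a posterior probability or mean is held fixed. Those results compare selected posteriors, whereas (1) averages over the next observation.

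Two positive cases are classical. For a Gaussian prior and Gaussian noise, (1) follows from the explicit posterior when $\beta\ge1/2$. For a log-concave prior, *perfect* information is harmless when $\beta\ge1-1/e$, by the log-concave form of the inequality of Grünbaum (1960). We know of no earlier threshold for sample information that is valid over a nonparametric class of priors.

Theorem 1 gives such a threshold for Gaussian noise. It depends only on the conditioning $\delta$ of the log-concave prior relative to the noise, and not on the dimension, noise level or sample size. Theorem 2 shows that the threshold is exact in dimension one, where it equals $1-e^{-2}$, and that its exponent is asymptotically exact as $\delta\to0$. We do not determine the exact threshold for fixed $0<\delta<1$. Theorem 3 obtains the same sharp constant $1-e^{-2}$ for staffing with independent log-concave priors on the arrival rates. Theorem 4 shows that Theorem 1 has no counterpart for mean-field VB.

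## 2 ILLUSTRATIVE EXAMPLE PROBLEMS

Our two observation models are versions of the examples of Jaiswal and Honnappa (2020).

### 2.1 Staffing a Queueing System

Suppose that $k$ stations have known service rates and independent Poisson arrival streams with unknown rates $\lambda_1,\dots,\lambda_k$. Each observation $X_j$ consists of one inter-arrival time from each station. Let $\gamma_i(y)$ be the staff, treated as a continuous quantity, that station $i$ needs to handle arrival rate $y$. The staffing problem is

$$\begin{aligned}\underset{y\in[0,\infty)^k}{\text{minimize}}\quad&\sum_{i=1}^k\gamma_i(y_i)\\ \text{s.t.}\quad&\pi(\lambda_i\le y_i\text{ for all }i\mid\mathbf X_n)\ge\beta.\end{aligned}\tag{CP-Q}$$

We assume that each $\gamma_i:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing. An example is the square-root rule $\gamma_i(y)=y/\mu_i+c_i\sqrt{y/\mu_i}$ for an $M/M/c$ queue with service rate $\mu_i$ (Halfin and Whitt 1981). Theorem 3 applies at all the customary levels $\beta=0.9$, $0.95$ and $0.99$.

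### 2.2 Linear Inverse Problems

Suppose that $X_j=\mathscr G\xi+\eta_j$, where the matrix $\mathscr G$ is injective and the $\eta_j$ are independent $\mathscr N(0,\Gamma)$ vectors with $\Gamma$ invertible. Replacing $\xi$ by $(\mathscr G^T\Gamma^{-1}\mathscr G)^{1/2}\xi$ and passing to a sufficient statistic gives the case $\sigma=1$ of the model

$$X_j=\xi+\sigma G_j,\qquad G_j\ \text{independent }\mathscr N(0,I_k).\tag{2}$$

Let the prior in these coordinates be $e^{-U}$, with $U$ smooth and convex. At $\beta=0.95$, Theorem 1 gives (1) if $\nabla^2U$ has condition number at most $13$ at every point. At $\beta=0.99$, condition number $49$ is allowed. If we only know that $0\preceq\nabla^2U\preceq KI$, the posterior has condition number at most $1+K/n$. At $\beta=0.95$, the inequality in (1) then holds for all $n\ge K/12$.

## 3 THE VALUE OF DATA UNDER EXACT AND VARIATIONAL POSTERIORS

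Write $\pi=\pi_0$ for the prior and $\pi_n=\pi(\cdot|\mathbf X_n)$ for the posterior. Let $Q_\beta(a;\pi)$ be the $\beta$-quantile of $\langle a,\xi\rangle$ under $\pi$. Then

$$V_n=\inf_{x\in\mathscr X}\Big\{\mathbb E_{\pi_n}f(x,\xi)+\gamma\big(b(x)+Q_\beta(a(x);\pi_n)\big)\Big\}.\tag{3}$$

The *pure capacity problem* has a single design, $f=b=0$ and $\gamma(y)=y$, so that $V_n=Q_\beta(a;\pi_n)$. All our sharpness results use this problem.

Even for $k=1$, a positive result needs restrictions of three kinds, whatever the value of $\beta$.

1. *The prior.* A distant component of mass less than $1-\beta$ can put the mean above the $\beta$-quantile. Perfect information then raises the expected capacity.
2. *The cost.* Take a standard normal prior and the convex cost $\gamma(y)=e^{cy}$. Perfect information changes the expected cost from $e^{c\Phi^{-1}(\beta)}$ to $e^{c^2/2}$, which is larger for large $c$. Here $\Phi$ is the normal distribution function.
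3. *The experiment.* Take a unit exponential prior and reveal whether $\xi>s$. Both posteriors are log-concave. Yet the expected quantile changes by
$$se^{-s}-(1-e^{-s})\log\Big(1+\frac{\beta e^{-s}}{1-\beta}\Big),$$
which is positive for $s>\beta/(1-\beta)$.

Mean-field VB replaces $\pi_n$ by

$$q_n^*=\operatorname{argmin}\{\mathrm{KL}(q\,\|\,\pi_n):q\text{ is a product measure}\}.$$

We write $V_n^{VB}$ for (3) with $q^*_n$ in place of $\pi_n$. We use the following case of Theorem 1.1 of Lacker, Mukherjee, and Yeung (2022). Suppose the target is $e^{-U}$, where $U\in C^2$ and $cI\preceq\nabla^2U\preceq CI$ with $c>0$. Then exactly one product measure $q$ with positive density and $U\in L^1(q)$ satisfies

$$q_i(\xi_i)\propto\exp(-\mathbb E_q[U\mid\xi_i]),\qquad i=1,\dots,k.\tag{4}$$

This measure is strongly log-concave and is the unique mean-field minimizer.

## 4 SUPERMARTINGALE PROPERTY OF (CP) AND (CP-Q)

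### 4.1 Definitions and Assumptions

Throughout, $\alpha=1-\beta$ and $L=\log(1/\alpha)$.

**Definition 1** ($\delta$-regular prior) Let $0<\delta\le1$. A probability density $e^{-U}$ on $\mathbb R^k$ is $\delta$-regular if $U\in C^1(\mathbb R^k)$ and, for all $\xi,\xi'$,

$$\langle\nabla U(\xi)-\nabla U(\xi'),\xi-\xi'\rangle\ge\delta\,|\nabla U(\xi)-\nabla U(\xi')|\,|\xi-\xi'|.\tag{5}$$

For $k=1$, we also count every log-concave density as $\delta$-regular for all $\delta\le1$, whatever its smoothness or support.

Condition (5) says that $\nabla U$ is $\delta$-monotone (see Kovalev 2007), and it implies that $U$ is convex. For fixed $w$, the set $\{z:\langle z,w\rangle\ge\delta|z||w|\}$ is a closed convex cone containing $w$. Hence (5) is preserved by mollification and by adding $t|\xi|^2/2-\langle\theta,\xi\rangle$ with $t\ge0$. In model (2), all posteriors of a $\delta$-regular prior are therefore $\delta$-regular.

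Kantorovich's inequality states that $\langle Hw,w\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}|Hw||w|$ if $H\succeq0$ and $\lambda_{\max}(H)\le\kappa\lambda_{\min}(H)$. Suppose that $\nabla U$ is locally Lipschitz and that $\nabla^2U$ satisfies these conditions almost everywhere. Integration along almost every segment, followed by continuity, gives (5) with

$$\delta=\frac{2\sqrt\kappa}{1+\kappa}.\tag{6}$$

No global bounds on the Hessian are needed. For example, $U=|\xi|^p$ with $p\ge2$ has $\kappa=p-1$.

**Definition 2** (Tail quantities) Given a log-concave density on $\mathbb R^k$ and a unit vector $a$, let $S=\langle a,\xi\rangle$ have density $p=e^{-\phi}$, mean $m$ and $\beta$-quantile $Q$. Put

$$d=Q-m,\qquad\rho=\frac{\alpha}{p(Q)},\qquad\tau=\mathbb E[S-Q\mid S>Q],$$

$$h(r)=\mathbb E[\xi\mid S=r],\qquad u=\mathbb E[\xi\mid S>Q]-\mathbb E\xi,\qquad v=h(Q)-\mathbb E\xi.$$

The density and survival function of $S$ are log-concave (Prékopa 1973). In particular, the quantile is unique, and so it is continuous under weak convergence of such laws. Markov's inequality gives

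$$|Q-c|\le\frac{\mathbb E|S-c|}{\min(\alpha,\beta)}\qquad\text{for all }c\in\mathbb R.\tag{7}$$

We also use a standard moment bound. If $U$ is $c$-strongly convex on $\mathbb R^k$, with Lipschitz gradient and minimizer $\hat\xi$, then integration by parts under $e^{-U}$ gives

$$c\,\mathbb E|\xi-\hat\xi|^2\le\mathbb E\langle\xi-\hat\xi,\nabla U(\xi)\rangle=k.\tag{8}$$

**Definition 3** (Gaussian tilts) Put

$$Z(t,\theta)=\int e^{\langle\theta,\xi\rangle-t|\xi|^2/2}\,\pi(d\xi),\qquad\pi^{t,\theta}(d\xi)=\frac{e^{\langle\theta,\xi\rangle-t|\xi|^2/2}}{Z(t,\theta)}\,\pi(d\xi),$$

$$\mathscr H=\partial_t+\tfrac12\Delta_\theta,\qquad\mathscr DF=Z^{-1}\mathscr H(ZF)=\mathscr HF+\langle\nabla_\theta\log Z,\nabla_\theta F\rangle.$$

We write $Q(t,\theta)$ and $m(t,\theta)$ for the quantile and mean of $S$ under $\pi^{t,\theta}$.

These are the tilts of stochastic localization (Eldan 2013). In model (2), with $t=\sigma^{-2}$, we have $\pi_1=\pi^{t,tX_1}$. Moreover, $tX_1$ has density $Z(t,\cdot)$ with respect to $\mathscr N(0,tI)$. Thus, for a standard Brownian motion $B$,

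$$\mathbb EF(t,tX_1)=\mathbb E[(ZF)(t,B_t)].\tag{9}$$

Fix $r$ in the interior of the support of $S$. Let $A=\pi^{t,\theta}(S>r)$, and let $P$ be the density of $S$ at $r$ under $\pi^{t,\theta}$. The operator $\mathscr H$ annihilates $e^{\langle\theta,\xi\rangle-t|\xi|^2/2}$, so differentiation under the integral gives

$$\mathscr DA=\mathscr DP=\mathscr Dm=0.\tag{10}$$

At a point where $Q(t,\theta)=r$, it also gives

$$\nabla_\theta A=Au,\qquad\nabla_\theta P=Pv,\tag{11}$$

with $u$ and $v$ computed under $\pi^{t,\theta}$.

**Assumption 4.1.** *The function $\gamma:\mathbb R\to\mathbb R$ is concave, nondecreasing and Lipschitz. The maps $a$ and $b$ are bounded and continuous. The function $f$ is continuous in $x$ and measurable in $\xi$, and $\sup_x|f(x,\cdot)|$ is $\pi$-integrable.*

Apart from the concavity and monotonicity of $\gamma$, these conditions serve only to make $V_n$ measurable and integrable.

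### 4.2 Theoretical Results

We begin with an elementary comparison with the exponential distribution.

**Lemma 4.1.** *For a log-concave density, $\tau\le\rho$ and $d\ge(L-1)\rho$.*

*Proof.* Define $\psi$ on $(0,\infty)$ by $\mathbb P(S>\psi(s))=e^{-s}$. The survival function is log-concave, so $\psi$ is concave. Since $\psi(L)=Q$ and $\psi'(L)=\rho$,

$$\psi(s)\le Q+\rho(s-L).\tag{12}$$

For a unit exponential variable $E$, we have $m=\mathbb E\psi(E)$ and $Q+\tau=\mathbb E\psi(L+E)$. Both claims follow from (12). □

The next lemma bounds the speed of the regression curve $h$. Its proof adapts the Langevin coupling argument of Khudiakova, Maas, and Pedrotti (2024, Theorem 2.1) to condition (5).

**Lemma 4.2.** *If $\pi$ is $\delta$-regular and $t>0$, then $h$ is $(1/\delta)$-Lipschitz under $\pi^{t,\theta}$.*

*Proof.* For $k=1$, we have $h(r)=ra$. Let $k\ge2$, and rotate so that $a$ is the first coordinate vector.

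We may assume that $U$ is smooth. Indeed, its symmetric mollifications satisfy (5), are at least $U$ by Jensen's inequality, and converge to $U$. The corresponding values of $h(r)$ converge by dominated convergence.

Let $\tilde U$ be the potential of $\pi^{t,\theta}$, and fix $r\ne r'$. On $\mathbb R^{k-1}$, run

$$dY_s=-\nabla_y\tilde U(r,Y_s)\,ds+\sqrt2\,dB_s,\qquad dY'_s=-\nabla_y\tilde U(r',Y'_s)\,ds+\sqrt2\,dB_s$$

from the same point and with the same Brownian motion. By strong convexity, these diffusions do not explode, and they converge in the 2-Wasserstein distance to the conditional laws given $S=r$ and $S=r'$.

Put $w_s=(r-r',Y_s-Y'_s)$ and $z_s=\nabla\tilde U(r,Y_s)-\nabla\tilde U(r',Y'_s)$. The path $w_s$ is continuously differentiable, and (5) gives

$$\frac12\frac{d}{ds}|w_s|^2=-\langle z_s,w_s\rangle+\langle z_s,a\rangle(r-r')\le-|z_s|\big(\delta|w_s|-|r-r'|\big).$$

Since $|w_0|=|r-r'|$, it follows that $|w_s|\le|r-r'|/\delta$ for all $s$. Finally, $\mathbb Ew_s\to h(r)-h(r')$. □

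Together, these lemmas control the effect of one observation. To avoid smoothness assumptions on the quantile, we touch it from above by a smooth function, as in the barrier method of Calabi (1958).

**Proposition 4.1.** *In model (2), let $\pi$ be $\delta$-regular and let $L\ge1+1/\delta$. Then $\mathbb EQ_\beta(a;\pi_1)\le Q_\beta(a;\pi)$ for every $a\in\mathbb R^k$ and every $\sigma>0$.*

*Proof.* By homogeneity, we may take $|a|=1$. The function $W=Z\,(Q-m)$ is continuous for $t>0$, and it is nonnegative by Lemma 4.1.

*Step 1: a barrier.* Fix $(t_*,\theta_*)$ with $t_*>0$, and define $A$ and $P$ using $r=Q(t_*,\theta_*)$. The logarithm of the survival function lies below its tangent at $r$. Hence, for all $t>0$ and all $\theta$,

$$Q(t,\theta)\le\Psi(t,\theta):=r+\frac AP\log\frac A\alpha,$$

with equality at $(t_*,\theta_*)$. The function $\Psi$ is smooth. Where $A=\alpha$, its second derivatives as a function of $(A,P)$ are

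$$\Psi_{AA}=\frac1{AP},\qquad\Psi_{AP}=-\frac1{P^2},\qquad\Psi_{PP}=0.$$

By the chain rule, (10) and (11),

$$\mathscr D\Psi(t_*,\theta_*)=\frac\rho2\big(|u|^2-2\langle u,v\rangle\big)=\frac\rho2\big(|u-v|^2-|v|^2\big).$$

Now $u-v=\mathbb E[h(S)-h(r)\mid S>r]$. Lemmas 4.1 and 4.2 therefore give

$$|u-v|\le\frac\tau\delta\le(L-1)\rho\le d=\langle a,v\rangle\le|v|.$$

Thus $\mathscr D\Psi(t_*,\theta_*)\le0$.

*Step 2: comparison.* Let $0<t_0<t_1=\sigma^{-2}$. Take a continuous, compactly supported $j$ with $0\le j\le W(t_1,\cdot)$, and put $J(t,\theta)=\mathbb Ej(\theta+B_{t_1-t})$. Then $\mathscr HJ=0$ for $t<t_1$.

Suppose that $W-J+\varepsilon(t_1-t)$ is negative somewhere on $[t_0,t_1]\times\mathbb R^k$, for some $\varepsilon>0$. We have $W\ge0$, and $J\to0$ uniformly in $t$ as $|\theta|\to\infty$. So the minimum is attained at some $(t_*,\theta_*)$, and $t_*<t_1$. With the barrier for this point, the smooth function

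$$F=Z(\Psi-m)-J+\varepsilon(t_1-t)$$

also has a minimum there. Consequently $\Delta_\theta F\ge0$ and $\partial_tF\ge0$ at that point, including when $t_*=t_0$. This contradicts $\mathscr HF=Z\,\mathscr D\Psi-\varepsilon<0$.

Hence $W\ge J$. Letting $j$ increase to $W(t_1,\cdot)$ gives $W(t_0,0)\ge\mathbb EW(t_1,B_{t_1-t_0})$. Now let $t_0\downarrow0$. Fatou's lemma and (9) give

$$Q_\beta(a;\pi)-\mathbb E_\pi S\ge\mathbb E\big[Q_\beta(a;\pi_1)-\mathbb E_{\pi_1}S\big].$$

The mean terms cancel by the tower property. □

We can now prove the main result.

**Theorem 1** *In model (2), with any $k\ge1$ and $\sigma>0$, suppose that the prior is $\delta$-regular and that Assumption 4.1 holds. If*

$$\beta\ge1-e^{-1-1/\delta},$$

*then the optimal value $(V_n)_{n\ge0}$ of (CP) is a supermartingale. In particular, for $k=1$ this holds for every log-concave prior when $\beta\ge1-e^{-2}$.*

*Proof.* Every $\pi_n$ is $\delta$-regular. Proposition 4.1, applied conditionally on $\mathbf X_n$, shows that $Q_\beta(a;\pi_n)$ is a supermartingale for each $a$. It is integrable by (7).

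For fixed $x$, the first term in (3) is a martingale. The second is a supermartingale by Jensen's inequality and the monotonicity of $\gamma$. Their sum is almost surely continuous in $x$, so the infimum may be taken over a fixed countable dense set. It is integrable by (7) and Assumption 4.1, and an integrable countable infimum of supermartingales is a supermartingale. □

To prove sharpness we need the exact effect of a weak observation. The calculation is analogous to the second-order sensitivity formula for value-at-risk of Gouriéroux, Laurent, and Scaillet (2000).

**Lemma 4.3.** *Let $\pi$ be either a truncated exponential density on a compact interval, or a density $e^{-U}$ on $\mathbb R^k$ with $U$ strongly convex and $\nabla U$ Lipschitz. Let $|a|=1$. In model (2), as $t=\sigma^{-2}\to0$,*

$$\mathbb EQ_\beta(a;\pi_1)-Q_\beta(a;\pi)=\frac{t\rho}2\Big(\rho\,\phi'(Q)\,|u|^2-2\langle u,v\rangle\Big)+o(t),\tag{13}$$

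*where the right side is computed under $\pi$.*

*Proof.* The tilts are defined for small negative $t$ as well. The function $A(r,t,\theta)=\pi^{t,\theta}(S>r)$ is $C^2$ near $(Q(0,0),0,0)$, with $A_r=-P<0$. Thus $Q(t,\theta)$ is $C^2$ near the origin.

Differentiate the identity $A(Q(t,\theta),t,\theta)=\alpha$. By (10) and (11), at the origin we have $\nabla_\theta Q=\rho u$ and

$$\begin{aligned}0&=A_r\,\mathscr DQ+\langle\nabla_\theta A_r,\nabla_\theta Q\rangle+\tfrac12A_{rr}|\nabla_\theta Q|^2\\&=P\Big(-\mathscr DQ-\rho\langle u,v\rangle+\tfrac12\phi'(Q)\rho^2|u|^2\Big).\end{aligned}$$

So the coefficient of $t$ in (13) equals $\mathscr DQ(0,0)=\mathscr HW(0,0)$, where again $W=Z(Q-m)$.

Let $0\le\zeta(\theta)\le1$ be a smooth cutoff with small support, equal to one for $|\theta|\le c$. Itô's formula gives

$$\mathbb E[(\zeta W)(t,B_t)]=W(0,0)+t\,\mathscr HW(0,0)+o(t).$$

By (7) and (9), the contribution of $(1-\zeta)W$ is at most a constant times $\mathbb E[|S|;\,|tX_1|>c]$ in absolute value. Since $\mathbb E|tX_1|^6=O(t^3)$, the Cauchy–Schwarz and Markov inequalities bound this by $O(t^{3/2})$. Now (9) and the tower property give (13). □

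**Theorem 2** *Consider the pure capacity problem in model (2).*

1. *For every $\beta<1-e^{-2}$, there is a log-concave prior on $\mathbb R$ such that $\mathbb EV_1>V_0$ for all large $\sigma$.*
2. *For every $c<1$ and all sufficiently small $\delta$, there are a $\delta$-regular prior on $\mathbb R^2$ and a level $\beta\ge1-e^{-c/\delta}$ such that $\mathbb EV_1>V_0$ for all large $\sigma$.*

*In particular, no threshold smaller than one serves all log-concave priors on $\mathbb R^2$.*

*Proof.* For the first claim, take $a=1$ and the unit exponential density truncated to $[0,K]$. Then $\phi'=1$, and $(\rho,u,v)\to(1,L,L-1)$ as $K\to\infty$. The bracket in (13) tends to $L(2-L)>0$.

For the second claim, we construct a prior for which the inequalities in Step 1 of Proposition 4.1 are nearly equalities. Fix $0<\varepsilon<1/10$. Limits are taken as $T\to\infty$ with $\varepsilon$ fixed.

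*Step 1: the load.* Define $\chi\in C^1(\mathbb R)$ by $\chi(0)=\chi'(0)=0$ and

$$\chi''=\varepsilon^2\ \text{ on }(\varepsilon T,T),\qquad\chi''=1\ \text{ outside }[\varepsilon T,T].$$

Let $R$ have density proportional to $e^{-\chi}$, let $N$ be an independent standard normal variable, and put $S=R+N$. Its density $e^{-\phi}$ is smooth, log-concave and at most one. Differentiating the convolution gives

$$\phi'(s)=\mathbb E[N\mid S=s],\qquad\phi''(s)=1-\operatorname{Var}(R\mid S=s)\in[0,1].$$

Given $S=s$, the variable $R$ has the $1$-strongly convex potential $\chi(r)+(s-r)^2/2$. Its mode $r(s)$ solves $r+\chi'(r)=s$ and increases with $s$. By (8),

$$\mathbb E[(R-r(s))^2\mid S=s]\le1,\qquad\text{and hence}\qquad|\phi'(s)-\chi'(r(s))|\le1.\tag{14}$$

Put

$$g=\varepsilon+2\varepsilon^2-\varepsilon^3,\qquad\omega=1+\varepsilon^2+g,\qquad Q=\omega T,\qquad\beta=\mathbb P(S\le Q).$$

Then $r(Q)=(1+\varepsilon^2)T$ and $\chi'(r(Q))=gT$. Also $|m|=|\mathbb ER|\le1/\varepsilon$ by (8). Therefore

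$$\ell:=\phi'(Q)=gT+O(1),\qquad d=\omega T+O(1).$$

For $s\ge0$, the ratio $p(Q+s)/p(Q)$ lies between $e^{-\ell s-s^2/2}$ and $e^{-\ell s}$. It follows that $\rho\ell\to1$ and $\tau\ell\to1$.

The inequality of Brascamp and Lieb (1976) bounds the variance of a strongly log-concave density $e^{-F}$ on the line by $\mathbb E[1/F'']$. Combining it with (14) and Chebyshev's inequality, we obtain for all $s\ge Q$

$$\phi''(s)\ge\tfrac12-\mathbb P(R\le T\mid S=s)\ge\tfrac12-\varepsilon^{-4}T^{-2}.\tag{15}$$

*Step 2: the prior.* Put

$$\eta=\frac\ell d,\qquad M=\frac{g\omega T^2}{\frac12-3\varepsilon},\qquad\xi=\big(S,\ M(N-\eta S)\big),\qquad a=(1,0).$$

Then $\eta\to g/\omega\in(0,2\varepsilon)$. The choice of $\eta$ gives $v=(d,0)$. We have $u_1=d+\tau$, and for large $T$ inequality (15) gives

$$u_2=M\big(\mathbb E[\phi'(S)-\ell\mid S>Q]-\eta\tau\big)\ge M\tau\big(\tfrac12-2\varepsilon\big).$$

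Since $M\tau/d\to1/(\frac12-3\varepsilon)$ and $u_1/d\to1$,

$$\liminf\frac{\rho\ell|u|^2-2\langle u,v\rangle}{d^2}\ge\Big(\frac{1-4\varepsilon}{1-6\varepsilon}\Big)^2-1>0.$$

Up to a constant, the potential of $\xi$ is

$$U(\xi)=\chi(\langle b_1,\xi\rangle)+\tfrac12\langle b_2,\xi\rangle^2,\qquad b_1=(1-\eta,-1/M),\quad b_2=(\eta,1/M).$$

It is strongly convex with Lipschitz gradient. For each large $T$, Lemma 4.3 therefore gives $\mathbb EV_1>V_0$ for all large $\sigma$.

*Step 3: the conditioning.* The Hessian $H=\chi''b_1b_1^T+b_2b_2^T$ has determinant $\chi''/M^2$. Its condition number $\kappa$ satisfies

$$\frac{1+\kappa}{2\sqrt\kappa}=\frac{\operatorname{tr}H}{2\sqrt{\det H}}=\frac M2\Big(\sqrt{\chi''}\,|b_1|^2+\frac{|b_2|^2}{\sqrt{\chi''}}\Big).$$

Where $\chi''=1$, the bracket tends to $(1-g/\omega)^2+(g/\omega)^2<1$. Where $\chi''=\varepsilon^2$, its limit is at most $5\varepsilon<1$. By (6), the prior is $\delta$-regular with $\delta=2/M$ for all large $T$. Every sufficiently small $\delta$ arises in this way.

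*Step 4: the level.* For $s\ge2\varepsilon T$ we have $r(s)\ge\varepsilon T$, so $\phi'(s)\ge\varepsilon T-1$ by (14). Moreover $\phi\ge0$ and $\alpha=\rho e^{-\phi(Q)}$, with $\rho\le1$ for large $T$. Thus

$$L\ge\phi(Q)\ge(\varepsilon T-1)(\omega-2\varepsilon)T,$$

and so

$$\liminf\delta L\ge(1-6\varepsilon)\,\frac\varepsilon g\Big(1-\frac{2\varepsilon}\omega\Big).$$

The right side tends to one as $\varepsilon\to0$. Choosing $\varepsilon$ so that it exceeds $c$ completes the proof. □

Let $L^*(\delta)$ be the least $L_0$ such that the conclusion of Theorem 1 holds for all $L\ge L_0$, over all dimensions, noise levels, $\delta$-regular priors and problems satisfying Assumption 4.1. Theorems 1 and 2 show that

$$2\le L^*(\delta)\le1+\frac1\delta,\qquad\lim_{\delta\to0}\delta L^*(\delta)=1.$$

We turn to the staffing problem. While no customer arrives, the posterior quantile of the rate falls continuously. At an arrival, the density is multiplied by $\lambda$ and the quantile jumps up. The next lemma bounds this jump. For scalar laws we abbreviate $Q_\beta(1;\pi)$ to $Q_\beta(\pi)$.

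**Lemma 4.4.** *Let $\pi$ be a log-concave density on $[0,\infty)$, and let $\hat\pi(\lambda)=\lambda\pi(\lambda)/m$. If $L\ge2$, then*

$$Q_\beta(\hat\pi)\le Q+\frac{\rho(d+\tau)}m.\tag{16}$$

*If $L<2$, the strict reverse inequality holds when $\pi$ is the law of $c+E$, with $E$ unit exponential, for all sufficiently large $c$.*

*Proof.* Put $\nu=(d+\tau)/m>0$, and let $\psi$ be as in Lemma 4.1. The function

$$\Lambda(s)=\mathbb E\psi(L+s+E)=e^s\int_s^\infty\psi(L+z)e^{-z}\,dz$$

is concave, with $\Lambda(0)=Q+\tau=m(1+\nu)$ and $\Lambda'(0)=\Lambda(0)-\psi(L)=\tau$. If $L\ge2$, Lemma 4.1 gives $\tau\le d$, so $\tau\le m\nu/2$. Hence

$$\hat\pi\big(\lambda>\psi(L+\nu)\big)=\frac{\alpha e^{-\nu}\Lambda(\nu)}m\le\alpha e^{-\nu}\Big(1+\nu+\frac{\nu^2}2\Big)\le\alpha.$$

Together with (12), this gives $Q_\beta(\hat\pi)\le\psi(L+\nu)\le Q+\rho\nu$.

For the law of $c+E$, we have $\rho=\tau=1$ and $\nu=L/(c+1)$. Direct integration gives

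$$\hat\pi(\lambda>Q+\nu)=\alpha e^{-\nu}\Big(1+\nu+\frac{\nu^2}L\Big).$$

If $L<2$, this exceeds $\alpha$ for all small $\nu>0$. □

**Theorem 3** *Suppose that the rates in (CP-Q) have independent log-concave priors on $[0,\infty)$. If $\beta\ge1-e^{-2}$, then the optimal value is a supermartingale, for any number of stations. For every $\beta<1-e^{-2}$, there is a log-concave prior for one station, with $\gamma_1(y)=y$, such that $\mathbb EV_1>V_0$.*

*Proof.* First consider one station. Put $z(t)=\int e^{-t\lambda}\pi(d\lambda)$ and $\pi^t=e^{-t\lambda}\pi/z(t)$. A subscript $t$ denotes a quantity computed under this log-concave law.

The observation $X_1$ has density $-z'(t)=z(t)m_t$. Given $X_1=t$, the posterior is $\widehat{\pi^t}$, which is again log-concave. Differentiating $\pi^t(\lambda>Q_t)=\alpha$ gives $\dot Q_t=-\rho_t(d_t+\tau_t)$. For $L\ge2$, Lemma 4.4 yields

$$\mathbb EQ_\beta(\pi_1)\le\int_0^\infty z(t)\big(m_tQ_t-\dot Q_t\big)\,dt=-\int_0^\infty\big(z(t)Q_t\big)'\,dt=Q_\beta(\pi).\tag{17}$$

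The last equality uses $0\le Q_t\le Q_0$ and $z(t)\to0$.

For $k$ stations, take any $y$ that is feasible under the prior, and put $\beta_i=\pi(\lambda_i\le y_i)$. Then $\prod_i\beta_i\ge\beta$, so each $\beta_i\ge1-e^{-2}$. After the observation, let $y'_i$ be the posterior $\beta_i$-quantile of $\lambda_i$, or let $y_i'=y_i$ if $\beta_i=1$. The posterior is a product measure, so $y'$ is feasible.

By (17) and Jensen's inequality, $\mathbb E\gamma_i(y'_i)\le\gamma_i(y_i)$. Taking the infimum over $y$ gives $\mathbb EV_1\le V_0$. The same argument applies conditionally at every $n$. The values are nonnegative, and they are measurable because the infimum can be restricted to rational $y$.

Finally, let $L<2$ and let $\pi$ be the law of $c+E$. Under $\pi^t$, the variable $(1+t)\lambda$ has the law of $c(1+t)+E$. Inequality (16) is invariant under scaling, so for large $c$ it is strictly reversed for every $t\ge0$. Hence (17) is strictly reversed too. □

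In Theorem 3 the posterior is a product measure, so mean-field VB is exact. Our last result shows that arbitrarily weak dependence can destroy monotonicity for VB in high dimension, even at levels where Theorem 1 applies to the exact posterior.

**Theorem 4** *Fix $0<\delta<1$, $\beta\in(0,1)$ and $C>0$. There are a dimension $k$, a $\delta$-regular prior on $\mathbb R^k$ and a unit vector $a$ such that the pure capacity problem in model (2), with $\sigma=1$, satisfies*

$$\lim_{n\to\infty}\mathbb EV_n^{VB}\ge V_0^{VB}+C.$$

*Proof.* Let $\varphi$ be the standard normal density. Choose a nonzero smooth function $w$, compactly supported in $(0,\infty)$, with $\int w\varphi=0$. For $k=2K$, take the prior proportional to $e^{-U}$, where

$$U(\xi)=\frac{|\xi|^2}2+\varepsilon\sum_{j=1}^Kw(\xi_{2j-1})w(\xi_{2j}),$$

and put $a=K^{-1/2}(1,0,1,0,\dots,1,0)$. The Hessian is block diagonal and equals $I+O(\varepsilon)$ in operator norm, uniformly in $K$. By (6), a small $\varepsilon>0$ independent of $K$ makes $U$ strongly convex and the prior $\delta$-regular.

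The standard normal law satisfies (4), since $\int w\varphi=0$. Therefore $q_0^*=\mathscr N(0,I)$ and $V_0^{VB}=\Phi^{-1}(\beta)$.

The prior density of $\xi_1$ is proportional to $\varphi(s)H(s)$, where

$$H(s)=\int e^{-\varepsilon w(s)w(z)}\varphi(z)\,dz.$$

By Jensen's inequality, $H(s)\ge1$, with equality exactly when $w(s)=0$. Because $w$ is supported in $(0,\infty)$, the mean $m_0=\mathbb E_\pi\xi_1$ is positive. It does not depend on $K$, and $\mathbb E_\pi\langle a,\xi\rangle=m_0\sqrt K$.

The posterior potential $U_n$ is $n$-strongly convex. Let $\hat\xi_n$ be its minimizer. By (4), integration by parts in each coordinate shows that (8) holds under $q_n^*$ as well as under $\pi_n$. Thus $\mathbb E|\xi-\hat\xi_n|^2\le k/n$ under both laws. Applying (7) with $c=\langle a,\hat\xi_n\rangle$ gives

$$\big|V_n^{VB}-\mathbb E_{\pi_n}\langle a,\xi\rangle\big|\le\Big(1+\frac1{\min(\alpha,\beta)}\Big)\sqrt{\frac kn}.$$

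Hence $\mathbb EV_n^{VB}\to m_0\sqrt K$, which exceeds $\Phi^{-1}(\beta)+C$ for large $K$. □
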